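\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Feedback Control of Quantum State Reduction\\ in a Time Independent of the Spin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous measurement reduces a spin $j$ to a random eigenstate in a time that does not grow with $j$. We show that a prescribed eigenstate can be obtained on the same time scale. In the standard model with one control field, known measurement strength $M$ and efficiency $\eta>0$, and no delay or additional decoherence, we construct a randomized output feedback law with field bounded by $M$ whose mean infidelity is at most $6e^{-c\eta Mt}$. The constant $c>0$ is the same for every spin, target eigenstate and initial state. For the central eigenstate no controller improves the exponent by more than a constant factor. For that target we also show that schemes which start from a coherent state and alternate rotations with projective measurements need at least of order $\log j$ steps.
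\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{cloud} of $N$ two-level atoms that is probed collectively behaves as a single spin $j=N/2$. If its angular momentum $J_z$ is observed with strength $M$ and efficiency $\eta$, the conditional state collapses onto an eigenstate of $J_z$, known as a Dicke state. The mean conditional variance of $J_z$ at time $t$ is at most $(4\eta Mt)^{-1}$, however many atoms there are. The outcome is random, however, and an ensemble polarized in the equatorial plane produces any given eigenstate with probability $O(j^{-1/2})$.

Van Handel, Stockton and Mabuchi \cite{vhsm,svhm} proposed to select the outcome by feeding the photocurrent back to a magnetic field. They certified global stability for examples with $j=\frac12$ and $j=1$, and pointed out that their method becomes intractable for larger spins. Mirrahimi and van Handel \cite{mvh} and Tsumura \cite{tsumura} then obtained global stabilization for every fixed $j$. Liang, Amini and Mason \cite{lam} bounded the almost sure Lyapunov exponent, and Cardona, Sarlette and Rouchon \cite{csr} proved exponential convergence in the mean; see \cite{review} for a recent survey.

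These results do not say how long one must wait when $j$ is large. A Lyapunov exponent ignores the transient, and the global estimates are not uniform in the dimension. Yet the interest of the original proposal lies in entangling many atoms.

The closest quantitative results concern discrete protocols. Yu {\it et al.}\ \cite{yu} alternate rotations with ideal projective measurements of $J_z$. Starting from a polarized state, and allowing resets, they prove that the central Dicke state is reached in $O(\log j)$ expected steps. Other targets are treated heuristically. Yang, Wei and Yin \cite{yang} use coarse measurements to prepare the same state with constant probability by local circuits of depth $O(\log j)$. Constant depth is possible with ancillas and entangling gates \cite{joshi,luo}, which are absent from the present model. Within this model, the approximate analysis of Thomsen, Mancini and Wiseman \cite{tmw} indicates that feedback squeezes a polarized ensemble to near the Heisenberg limit in a time of order $M^{-1}$, but their scheme does not stabilize an eigenstate.

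Our main result is that, in the model of \cite{vhsm} with known parameters, every eigenstate can be stabilized from every initial state in a time of order $(\eta M)^{-1}$, with constants that depend on nothing. The field takes only the values $0,\pm M$. The controller uses an integrator, a clock and coin tosses, and does not propagate the filter. We complement this with two lower bounds for the central eigenstate. The first shows that our time is optimal up to a constant factor. The second shows that the logarithm in \cite{yu} cannot be removed by any scheme that waits for each collapse to finish. Acting {\it during} state reduction thus gives an advantage that grows without bound with the number of atoms.

Several ingredients have precedents. Random actuation was used in \cite{csr}. Rotations proportional to the distance from the target, analyzed through a fractional power of that distance, appear in \cite{yu}, and the economy of coarse measurements is exploited in \cite{yang}. The averaged photocurrent was considered as a substitute for the filter in \cite{svhm,ft}. We also use Wald's sequential test \cite{wald} and a trial step in the spirit of Kiefer and Wolfowitz \cite{kw}. The main new tool is a bounded Lyapunov observable whose decrease pays for the duration of each control step at every scale, together with operator estimates that are uniform in $j$.

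Section \ref{sec:model} describes the model and states the results. The controller is constructed in section \ref{sec:design} and analyzed in section \ref{sec:stab}. Section \ref{sec:lower} contains the lower bounds.

\section{The spin filter and the control problem}
\label{sec:model}

\subsection{The physical model}

Fix $j\in\{\frac12,1,\frac32,\ldots\}$ and an orthonormal basis $\psi_k$ indexed by the {\it levels} $k=-j,\ldots,j$. With $R_k=j(j+1)-k^2$ and $J_\pm=J_x\pm iJ_y$,
\begin{equation}
 J_z\psi_k=k\psi_k,\qquad J_\pm\psi_k=\sqrt{R_k\mp k}\;\psi_{k\pm1}.
\end{equation}
A {\it coherent state} is a rotation of $\psi_j\psi_j^*$. The conditional state obeys the filtering equation \cite{vhsm}
\begin{multline}
\label{eq:filter}
 d\rho_t=-iB(t)[J_y,\rho_t]\,dt-\tfrac12M[J_z,[J_z,\rho_t]]\,dt\\
 +\sqrt{\eta M}\,(J_z\rho_t+\rho_tJ_z-2\Tr[J_z\rho_t]\rho_t)\,dW_t,
\end{multline}
where $M>0$, $\eta\in(0,1]$, and the observation is $dY_t=2\sqrt{\eta M}\,\Tr[J_z\rho_t]\,dt+dW_t$.

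\begin{definition}
A {\it controller} is a bounded process $B(t)$ that is progressively measurable for the filtration $\mathcal{F}_t$ generated by $Y$ and by a sequence of independent fair coins.
\end{definition}

\subsection{The control problem}

Fix a target level $m$ and write $F_t=\psi_m^*\rho_t\psi_m$ for the fidelity. We wish to drive $F_t$ to one at a speed that does not deteriorate with $j$.

\begin{theorem}
\label{th:main}
There is an absolute constant $c>0$ with the following property. For all $j,m,M,\eta$ there is a controller with values in $\{-M,0,M\}$, not depending on $\rho_0$, such that for every $\rho_0$ we have $\rho_t\to\psi_m\psi_m^*$ a.s.\ and
\begin{equation}
\label{eq:main}
 \E[1-F_t]\le 6\,e^{-c\eta Mt}\qquad\forall t\ge0.
\end{equation}
The field vanishes after a random time $T_*$ with $\E[e^{c\eta MT_*}]\le6$.

If $q=1-F_0$ is known, one threshold of the controller can be adjusted so that convergence still holds a.s.\ and, for $t\ge0$ and $x>0$,
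\begin{equation}
\label{eq:stable}
\begin{split}
 &\E[1-F_t]\le34\sqrt q\,e^{-c\eta Mt},\\
 &\PP\Big[\sup_{t\ge0}\,(1-F_t)>x\Big]\le 2q/x.
\end{split}
\end{equation}
\end{theorem}

The last part gives global stability in the sense of \cite{vhsm}, uniformly in $j$. The exponent cannot be substantially improved.

\begin{theorem}
\label{th:speed}
For every controller, whatever the bound on its field, the following hold.
\begin{enumerate}
\item If $j$ is an integer, $m=0$ and $\rho_0$ is coherent, then $\E[1-F_t]\ge\frac14e^{-\eta Mt}$.
\item For any $j$ and $m$, if $\rho_0$ is the coherent state along the $y$-axis, then $\E[1-F_t]\ge\frac14e^{-Mt}$.
\end{enumerate}
\end{theorem}

Hence the optimal time to prepare $\psi_0$ from a coherent state with mean infidelity $x\le\frac18$ is $(\eta M)^{-1}\log(1/x)$, up to absolute constant factors. For other targets, and the worst initial state, the two theorems match up to a factor depending only on $\eta$.

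Our controller reacts on time scales that shrink as $j$ grows. The next result shows that schemes made of well separated rotations cannot match it. A {\it cycle with dwell time $t_d>0$} consists of observation with $B=0$ up to a finite stopping time of at least $t_d$, followed by an instantaneous rotation about any axis. The rotation may depend on all past observations and coins. The value $t_d=\infty$ stands for a projective measurement of $J_z$.

\begin{theorem}
\label{th:slow}
Let $j$ be an integer, $m=0$ and $\rho_0$ coherent. After $n$ cycles with dwell time $t_d$, and any further observation with $B=0$, the mean fidelity is at most
\begin{equation}
 C^{n+1}\big(1+(Mt_d)^{-1/2}\big)^n\,j^{-2/25},
\end{equation}
where $C$ is an absolute constant. For fixed $Mt_d$, mean fidelity $\frac12$ therefore requires $\Omega(\log j)$ cycles.
\end{theorem}

By rescaling time we assume $M=1$ from now on. The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants that may change from line to line. For matrices, $O(\cdot)$ refers to the operator norm. A function $g$ of the level is identified with the matrix $g(J_z)$.

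\subsection{Linear form of the filter}

We use the standard linear representation of \eqref{eq:filter}, see \cite{bg}. Let $Y$ be a Wiener process under a measure $\mathbb{Q}$, independent of the coins, and solve
\begin{multline}
\label{eq:linear}
 d\tilde\rho_t=-iB(t)[J_y,\tilde\rho_t]\,dt-\tfrac12[J_z,[J_z,\tilde\rho_t]]\,dt\\
 +\sqrt\eta\,(J_z\tilde\rho_t+\tilde\rho_tJ_z)\,dY_t
\end{multline}
with $\tilde\rho_0=\rho_0$. Then $\PP$ has density $\Tr\tilde\rho_t$ on $\mathcal{F}_t$, and $\rho_t=\tilde\rho_t/\Tr\tilde\rho_t$. We need two consequences. Both can be applied afresh after a stopping time.

First let $B=0$. For real $z$, let $\PP_z$ be the law under which $Y_t-2\sqrt\eta\,zt$ is a Wiener process. Solving \eqref{eq:linear} entry by entry shows that $(\tilde\rho_t)_{kl}$ equals $(\rho_0)_{kl}\,e^{-(k-l)^2t/2}$ times the density of $\PP_{(k+l)/2}$ on $\mathcal{F}_t$. Thus, for a stopping time $\tau$ and a bounded $\mathcal{F}_\tau$-measurable matrix $X$,
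\begin{multline}
\label{eq:free}
 \E[\Tr[\rho_\tau X];\tau<\infty]\\
 =\sum_{k,l}(\rho_0)_{lk}\,\E_{(k+l)/2}\big[e^{-(k-l)^2\tau/2}X_{kl};\tau<\infty\big].
\end{multline}
This extends to unbounded nonnegative diagonal $X$ by monotone convergence. In particular, $Y$ has the law $\sum_k(\rho_0)_{kk}\PP_k$.

Second, let $B$ be deterministic. Put
\begin{equation}
 \delta_\alpha X=i[J_\alpha,X]\quad(\alpha=x,y,z),\qquad \mathcal{D}_t=e^{t\delta_z^2/2}.
\end{equation}
Then $\E\,\Tr[\rho_tX]=\Tr[\rho_0\,\mathcal{P}X]$, where $\mathcal{P}$ is the Heisenberg propagator with generator $\frac12\delta_z^2+B(t)\delta_y$. It is completely positive and unital, hence a contraction. Note that $\mathcal{D}_t$ multiplies $X_{kl}$ by $e^{-(k-l)^2t/2}$.

\section{Design of the controller}
\label{sec:design}

\subsection{A toy problem: the classical sphere}

The following picture is motivation only. Think of the spin as a point $(x,y,z)$ on a sphere of radius $j$, at distance $s=|z-m|$ from the target height. A rotation about the $y$-axis through a small angle of random sign changes the mean of a function $h(z)$ in proportion to $x^2h''-zh'$. About the $x$-axis we get $y^2h''-zh'$. Random rotations therefore tend to decrease concave functions of $s$.

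To change $s$ by a fixed fraction we need only know $s$ roughly. Our test will take a time of order $(\eta s)^{-1}$, and our rotations a time of order at most $(s/j)^{1/3}$. The sum of these times over $s=1,2,4,\ldots,2j$ is bounded independently of $j$.

There are two obstacles. The first is that we cannot rotate about the $x$-axis. We borrow this rotation from the measurement, whose back-action is a random rotation about the $z$-axis, by tilting the spin and tilting it back. The second is that, near a pole, isotropic steps form a planar random walk, for which $\log s$ has no drift. We create a drift by occasionally making a trial rotation and undoing it if it appears to have been harmful.

\subsection{The control law}

The controller has two parameters, $\eps$ small and $\Lambda$ large, which will be chosen as absolute constants. It works in rounds. In each round, $t$ and $Y_t$ are counted from the start of that round.

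{\it Test.} Keep $B=0$ and form $\hat z_t=Y_t/(2\sqrt\eta\,t)$. Raise an alarm at
\begin{equation}
\label{eq:alarm}
 \tau=\inf\{t>0:\ 4\eta t\,(|\hat z_t-m|-\tfrac12)\ge\Lambda\}.
\end{equation}
If $\tau=\infty$ the field stays off forever. Otherwise let $a$ be the level other than $m$ that is nearest to $\hat z_\tau$, and set
\begin{equation}
 s=|a-m|,\quad r=\sqrt{j(j+1)-am},\quad\theta=\eps s/r.
\end{equation}

{\it Pulse.} Draw a fair sign $\sigma$. If $\eta s\le1/\eps$, apply a kick. Otherwise apply a swing with probability $\frac78$ and a probe with probability $\frac18$.
\begin{enumerate}
\item {\it Kick.} Keep $B=0$ for a time $\log(1/\eps)$. Then apply $B=\sigma$ for a time $\theta$.
\item {\it Swing.} Apply $B=\sigma$ and then $B=-\sigma$, each for a time $\Theta=(3\theta^2)^{1/3}$.
\item {\it Probe.} Apply $B=\sigma$ for a time $\theta$. Keep $B=0$ for a time $t_p=9/(\eta s^2)$, and let $\zeta$ be the increment of $Y$ over this interval divided by $2\sqrt\eta\,t_p$. Put $b=1$ if $(\zeta-a)(a-m)<0$ and $b=-1$ otherwise. Then apply $B=b\sigma$ for a time $\theta$.
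\end{enumerate}
The next round starts when the pulse ends. For fixed $j$ the pulse lengths are bounded below, so $B(t)$ is defined for all $t$.

The radius $r$ lets us treat the poles and the equator together. The quantity $r^2-j(s+1)$ equals $(j-a)(j+m)$ if $a>m$ and $(j+a)(j-m)$ if $a<m$. Also $2r^2-R_a=R_m+s^2$ and $s\le2j$. Hence
\begin{equation}
\label{eq:geom}
\begin{gathered}
 r^2\ge j(s+1)\ge s^2/2,\qquad R_a\le2r^2,\\
 r^2=R_a+a(a-m),\qquad\theta\le\eps\sqrt{s/j}\le\sqrt2\,\eps.
\end{gathered}
\end{equation}

\subsection{The sequential test}

\begin{proposition}
\label{pr:test}
Let $k\ne m$ be a level and $u=|k-m|$. Then $\tau<\infty$ $\PP_k$-a.s., and for $0\le\lambda\le\frac12$ and $x>0$,
\begin{gather}
 \E_k[e^{\lambda\eta\tau}]\le e^{\lambda\Lambda/u},\label{eq:time}\\
 \PP_k[|\hat z_\tau-k|\ge x]\le2\exp\Big(-\frac{\Lambda x^2}{2(x+u)}\Big).\label{eq:accuracy}
\end{gather}
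At the target level,
\begin{equation}
\label{eq:false}
 \PP_m[\tau<\infty]\le2e^{-\Lambda},\quad
 \E_m[e^{\eta\tau/2};\tau<\infty]\le2e^{-\Lambda/2}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $v=4\eta t$ and $\nu=4\eta\tau$. Under $\PP_k$ we have $v(\hat z_t-k)=w_v$ for a standard Wiener process $w$. So $\nu$ is the first time at which $|(k-m)v+w_v|\ge\Lambda+v/2$.

For $k\ne m$, $\nu$ is at most the passage time to $\Lambda$ of a Wiener process with drift $\mu=u-\frac12\ge u/2$. Therefore
\[
 \E_k[e^{\lambda\nu/4}]\le e^{\Lambda(\mu-\sqrt{\mu^2-\lambda/2})}\le e^{\lambda\Lambda/u}.
\]
If $|\hat z_\tau-k|\ge x$, then $|w_\nu|\ge x\nu$ and $\Lambda\le u\nu+|w_\nu|\le(1+u/x)|w_\nu|$. Averaging these two bounds gives
\[
 |w_\nu|\ge\frac{\Lambda x}{2(x+u)}+\frac{x\nu}2.
\]
A Wiener process meets the line $\alpha+\alpha'v$, with $\alpha,\alpha'>0$, with probability $e^{-2\alpha\alpha'}$. This proves \eqref{eq:accuracy} and the first part of \eqref{eq:false}. The second part follows by stopping the positive martingales $e^{\pm w_v/2-v/8}$.
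\end{IEEEproof}

\section{Stabilization for arbitrary spin}
\label{sec:stab}

\subsection{The Lyapunov function}

We assume $\eps\le\frac1{16}$ and $\Lambda\ge1$. Constants do not depend on $\eps$ or $\Lambda$ unless we say so. For $u\ge0$ define
\begin{equation}
\begin{gathered}
 A_1(u)=\frac1{1+u},\qquad A_2(u)=\eps^2\eta\Big(\frac{1+u}j\Big)^{1/3},\\
 V=2-A_1+A_2,\qquad A=A_1+A_2.
\end{gathered}
\end{equation}
Our Lyapunov observable is $f(k)=V(|k-m|)$. On the levels, $1\le f\le3$ and $A\le2$. The term $A_1$ will pay for observation time and the term $A_2$ for rotation time. Differentiation gives
\begin{equation}
\label{eq:V}
 \frac{A(u)}{3(1+u)}\le V'(u)\le\frac{A(u)}{1+u},\qquad
 -V''(u)\ge\frac23\,\frac{V'(u)}{1+u}.
\end{equation}

Suppose the pulse for the estimate $a$ takes a state $\rho$ to the random state $\rho'$. By section \ref{sec:model} we can write $\E\,\Tr[\rho'X]=\Tr[\rho\,\mathcal{Q}_aX]$ with $\mathcal{Q}_a$ linear, positive and unital. The central estimate is the following operator inequality. It holds whatever coherences $\rho$ may have.

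\begin{proposition}
\label{pr:drift}
There are absolute constants $c_0\in(0,\frac18]$ and $c_1,C_1,\eps_0>0$ such that, for $\eps\le\eps_0$ and every level $a\ne m$, we have $\mathcal{Q}_af\le g_a$. Here $g_a$ is the diagonal matrix with
\[
 g_a(k)=f(k)-c_1\eps^2A(s)\qquad\text{if }|k-a|\le c_0s,
\]
and $g_a(k)=f(k)+C_1(A(s)+A(|k-m|))$ otherwise.
\end{proposition}

The next three subsections prove this. In them $a$ is fixed, and we write $A=A(s)$ and $\omega(z)=1+|z-a|/s$.

\subsection{Commutator estimates}

A pulse moves $J_z$ by an amount of order $\eps s$, which may be large. Before expanding in $\eps$ we must therefore smooth out the cusp of $f$ at $m$.

Fix a smooth even function $\phi$ with $\phi(x)=|x|$ for $|x|\ge\frac12$ and $\max(|x|,\frac14)\le\phi(x)\le\frac12$ otherwise. One is obtained by mollifying $\max(|x|,\frac14)$. For $s\ge2$ put
\[
 h(z)=V(\ell(z)),\qquad\ell(z)=s\,\phi((z-m)/s),
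\]
and for $s=1$ put $h=f$. On the lattice $m+\mathbb{Z}$,
\begin{equation}
\label{eq:major}
 0\le h(k)-f(k)\le A+A(|k-m|),
\end{equation}
and $h=f$ at $k-1,k,k+1$ whenever $|k-a|\le s/8$.

Let $\Delta g(k)=g(k+1)-g(k)$. Call a sequence $g$ on $m+\mathbb{Z}$ {\it regular} if
\begin{equation}
\label{eq:regular}
 |\Delta^pg(k)|\le CA\,(s^2\omega(k))^{-p/2},\qquad1\le p\le4.
\end{equation}
The sequence $h$ is regular. Indeed, $s\omega/9\le\ell\le s\omega$ and $\ell^{(p)}=O(s^{1-p})$, and the derivatives of $\ell$ of order at least two vanish where $\omega>5/2$. Since $|V^{(p)}(u)|\le CA(u)(1+u)^{-p}$, the chain rule gives
\[
 |h^{(p)}|\le CA\,\omega^{1/3}(s\omega)^{-p}\le CA\,(s^2\omega)^{-p/2}.
\]
For $s=1$, the sequence $h$ differs from $V\circ\ell$ only at $k=m$, and there by $O(1)=O(A)$.

\begin{proposition}
\label{pr:comm}
If $g$ is regular and $1\le n\le4$, every $n$-fold commutator $[J_\pm,[\ldots,[J_\pm,g]]]$, with arbitrary signs, has norm $O(A(r/s)^n)$.
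\end{proposition}

\begin{IEEEproof}
We have
\begin{gather*}
 [J_+,g(J_z)]=-J_+\Delta g(J_z),\\
 [J_-,g(J_z)]=J_-\Delta g(J_z-1),\\
 [J_+,J_-]=2J_z,\qquad[J_\pm,J_z]=\mp J_\pm.
\end{gather*}
By induction, the commutator is a combination of boundedly many terms $Z\,\Delta^pg(J_z-l)$ with bounded coefficients. Here $0\le l\le p$, and $Z$ is a word of length $p\ge1$ in $J_+,J_-,J_z$ whose number $p_z$ of letters $J_z$ satisfies $p+p_z\le n$.

Each term is a weighted shift, so its norm is the largest modulus of an entry. By \eqref{eq:geom}, $\|J_z\|=j\le r^2/s$ and
\[
 \|J_\pm\psi_k\|^2\le R_a+2j|k-a|+j\le3r^2\omega(k).
\]
Bounded shifts of $k$ change $\omega(k)$ by a bounded factor. The entries are thus at most
\[
 C(r^2\omega)^{(p-p_z)/2}(r^2/s)^{p_z}A\,(s^2\omega)^{-p/2}\le CA\,(r/s)^{p+p_z}.
\]
As $r/s\ge2^{-1/2}$, the claim follows.
\end{IEEEproof}

Say that a matrix has {\it order $n$} if it is a combination of boundedly many such $n$-fold commutators with bounded coefficients. The maps $\delta_x,\delta_y$ raise the order by one. Each commutator is an eigenvector of $\delta_z$, with an imaginary eigenvalue of modulus at most $n$. Hence $\delta_z$, $\mathcal{D}_t$ and $(\mathcal{D}_t-1)/t$ preserve the order, uniformly in $t>0$. If $X$ has order $n\le4$, then $\theta^nX=O(\eps^nA)$.

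\subsection{The three pulses}

Let $\beta(z)=\E_z[b]$ be the mean decision in a probe. Under $\PP_z$ the variable $\zeta$ is Gaussian with mean $z$ and standard deviation $s/6$. Therefore
\begin{equation}
\label{eq:beta}
 \beta(a)=0,\qquad\beta'(a)=-\frac{\Gamma}{a-m},\qquad\Gamma=6\sqrt{2/\pi}>4.
\end{equation}
Moreover $|\beta^{(p)}|\le C(s^2\omega)^{-p/2}$ for $0\le p\le3$. Define $\tilde h$, up to an irrelevant constant, by
\begin{equation}
\label{eq:htilde}
 \Delta\tilde h(k)=\beta(k+\tfrac12)\,\Delta h(k).
\end{equation}
The product rule shows that $\tilde h$ is regular.

\begin{proposition}
\label{pr:pulses}
After averaging over $\sigma$, and up to errors $O(\eps^{8/3}A)$, the pulses map the observable $h$ to
\begin{align*}
 \text{kick:}&\quad h+\tfrac12\theta^2\,{\rm diag}(\delta_y^2h),\\
 \text{swing:}&\quad h+\theta^2\delta_x^2h,\\
 \text{probe:}&\quad h+\theta^2\delta_y^2(h+\tilde h).
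\end{align*}
\end{proposition}

\begin{IEEEproof}
The stages of a pulse act on observables in reverse order. Let $\mathcal{R}_\sigma=\exp(\theta(\frac12\delta_z^2+\sigma\delta_y))$. We expand in $\sigma\delta_y$ by Duhamel's formula, keeping the full propagator, which is a contraction, on the outside of the remainder. Since $\mathcal{D}_th=h$ and $\theta=O(\eps)$,
\begin{equation}
\label{eq:rot}
 \mathcal{R}_\sigma h=h+\sigma\theta'\delta_yh+\tfrac12\theta^2\delta_y^2h+O(\eps^3A),
\end{equation}
where $\theta'=\int_0^\theta e^{-t/2}dt=\theta(1+O(\eps))$.

{\it Kick.} Average \eqref{eq:rot} over $\sigma$ and apply $\mathcal{D}_{\log(1/\eps)}$. The off-diagonal entries of $\delta_y^2h$ lie at distance two from the diagonal, so they are multiplied by $\eps^2$. They contribute $O(\eps^4A)$.

{\it Swing.} Pass to the frame rotated about the $y$-axis by $\vartheta(t)=\int_0^tB$. This angle vanishes at both ends of the pulse. In this frame the generator is
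\begin{gather*}
 \tfrac12(\cos\vartheta\,\delta_z-\sin\vartheta\,\delta_x)^2=\tfrac12\cos^2\vartheta\,\delta_z^2+\mathcal{V}_t,\\
 \mathcal{V}_t=-\tfrac12\sin\vartheta\cos\vartheta\,(\delta_z\delta_x+\delta_x\delta_z)+\tfrac12\sin^2\vartheta\,\delta_x^2.
\end{gather*}
Expand to first order in $\mathcal{V}_t$. As $|\vartheta|\le\Theta$ and the pulse lasts $2\Theta$, Proposition \ref{pr:comm} bounds the remainder by
\[
 CA\Big(\Theta^2\frac rs+\Theta^3\frac{r^2}{s^2}\Big)^2\le CA(\eps\theta^{1/3}+\eps^2)^2\le C\eps^{8/3}A.
\]
The first order term is $\int_0^{2\Theta}\mathcal{D}_{t'}\mathcal{V}_th\,dt$, where $t'=\int_0^t\cos^2\vartheta$ does not depend on $\sigma$. The first summand of $\mathcal{V}_t$ is odd in $\sigma$ and cancels on averaging. For the second we use
\[
 \tfrac12\int_0^{2\Theta}\sin^2\vartheta\,dt=\tfrac13\Theta^3(1+O(\Theta^2)),\qquad\tfrac13\Theta^3=\theta^2.
\]
Replacing $\mathcal{D}_{t'}$ by the identity costs $O(\Theta\eps^2A)$, and $\Theta=O(\eps^{2/3})$.

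{\it Probe.} The last rotation gives \eqref{eq:rot} with $b\sigma$ in place of $\sigma$. We next apply \eqref{eq:free} over the interval of length $t_p$. Being an expectation, this operation does not increase a bound on the norm of a self-adjoint error. It multiplies the entries of $b\,\delta_yh$ that join $k$ and $k+1$ in such a way that $b$ is replaced by $e^{-t_p/2}\beta(k+\frac12)$. These entries are proportional to $\Delta h(k)$, so by \eqref{eq:htilde} we obtain
\[
 h+\sigma\theta'e^{-t_p/2}\delta_y\tilde h+\tfrac12\theta^2\mathcal{D}_{t_p}\delta_y^2h+O(\eps^3A).
\]
Since $\eta s>1/\eps$, we have $t_p\le9\eps^2$. Finally apply $\mathcal{R}_\sigma$, using \eqref{eq:rot} and
\begin{align*}
 \theta\,\mathcal{R}_\sigma\delta_y\tilde h&=\theta e^{-\theta/2}\delta_y\tilde h+\sigma\theta^2\delta_y^2\tilde h+O(\eps^3A),\\
 \theta^2\mathcal{R}_\sigma\mathcal{D}_{t_p}\delta_y^2h&=\theta^2\delta_y^2h+O(\eps^3A).
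\end{align*}
Averaging over $\sigma$ gives the result.
\end{IEEEproof}

\subsection{Decrease of the Lyapunov function}

For a sequence $g$ introduce the centered differences
\begin{align*}
 g^{[1]}(k)&=\tfrac12(g(k+1)-g(k-1)),\\
 g^{[2]}(k)&=g(k+1)-2g(k)+g(k-1).
\end{align*}
Matrix multiplication shows that the real symmetric matrices $\delta_x^2g$ and $\delta_y^2g$ have entries
\begin{gather}
 (\delta_x^2g)_{kk}=(\delta_y^2g)_{kk}=\tfrac12R_k\,g^{[2]}(k)-k\,g^{[1]}(k),\label{eq:diag}\\
\begin{split}
 (\delta_y^2g)_{k+1,k-1}&=-(\delta_x^2g)_{k+1,k-1}\\
 &=\tfrac14\sqrt{R_k^2-k^2}\;g^{[2]}(k).
\end{split}\label{eq:off}
\end{gather}
Apart from their transposes, all other entries vanish.

\begin{IEEEproof}[Proof of Proposition \ref{pr:drift}]
By positivity and Proposition \ref{pr:pulses},
\[
 \mathcal{Q}_af\le\mathcal{Q}_ah\le h+\theta^2G+C\eps^{8/3}A.
\]
Here $G=\frac12{\rm diag}(\delta_y^2h)$ if $\eta s\le1/\eps$, and $G=\frac78\delta_x^2h+\frac18\delta_y^2(h+\tilde h)$ otherwise. By diagonal dominance $G\le\gamma$, where
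\[
 \gamma(k)=G_{kk}+|G_{k,k+2}|+|G_{k,k-2}|.
\]
Proposition \ref{pr:comm} gives $\theta^2\gamma(k)=O(\eps^2A)$ for all $k$. With \eqref{eq:major}, this gives the claimed value of $g_a(k)$ for $|k-a|>c_0s$. For the other levels $h(k)=f(k)$, so it suffices to prove that, for small $c_0$ and $\eps$,
\begin{equation}
\label{eq:goal}
 \gamma(k)\le-cA\,r^2/s^2\qquad\text{if }|k-a|\le c_0s.
\end{equation}

{\it Case $\eta s\le1/\eps$.} Put $u=|k-m|$ and $r_k^2=j(j+1)-km$. Then $u\ge1$ and $|u-s|\le s/8$. By \eqref{eq:geom}, applied to $k$ and to $a$, we have $r_k^2\ge2j$ and $r_k^2\ge r^2-js/8\ge\frac78r^2$. We may evaluate \eqref{eq:diag} with $f$ in place of $h$. The term $-A_1$ contributes exactly
\[
 -\frac{r_k^2+k\,{\rm sgn}(k-m)}{u(u+1)(u+2)}\le-\frac{r_k^2}{12u^3}\le-cA_1(s)\frac{r^2}{s^2}.
\]
The term $A_2$ contributes $O(A_2(s)r^2/s^2)$, because $R_k=O(r^2)$ and $|k|\le r^2/s$. In the present case $A_2(s)\le4\eps A_1(s)$, and \eqref{eq:goal} follows.

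{\it Case $\eta s>1/\eps$.} Now $1/s<\eps$. Put $\kappa=c_0+\eps$ and let $|l-a|\le c_0s+1$. Taylor's formula and \eqref{eq:beta} give
\begin{align*}
 h^{[1]}(l)&=(a-m)V'(s)/s+O(\kappa A/s),\\
 \tilde h^{[1]}(l)&=O(\kappa A/s),\\
 h^{[2]}(l)&=V''(s)+O(\kappa A/s^2),\\
 \tilde h^{[2]}(l)&=-\Gamma V'(s)/s+O(\kappa A/s^2).
\end{align*}
By \eqref{eq:geom} we also have $R_l=R_a+O(\kappa r^2)$, $|a|\le r^2/s$ and $k=a+O(\kappa r^2/s)$. Define
\[
 \alpha_1=-\tfrac78V''(s),\qquad\alpha_2=\tfrac18\big(-V''(s)+\Gamma V'(s)/s\big).
\]
From \eqref{eq:diag} and \eqref{eq:off} we find, up to errors $O(\kappa Ar^2/s^2)$,
\begin{align*}
 \gamma(k)&\le-\tfrac12R_a(\alpha_1+\alpha_2-|\alpha_1-\alpha_2|)-a(a-m)\frac{V'(s)}s\\
 &=-R_a\min(\alpha_1,\alpha_2)-a(a-m)\frac{V'(s)}s.
\end{align*}
Now $\frac78\cdot\frac23=\frac18(\frac23+4)=\frac7{12}$. So by \eqref{eq:V}, both $\alpha_1$ and $\alpha_2$ are at least $(\frac7{12}-O(\eps))V'(s)/s$. By \eqref{eq:geom},
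\[
 \tfrac7{12}R_a+a(a-m)=r^2-\tfrac5{12}R_a\ge\tfrac16r^2.
\]
As $V'(s)\ge A/(6s)$, we conclude that $\gamma(k)\le-(\frac1{36}-C\kappa)Ar^2/s^2$. Taking $c_0$ and $\eps_0$ small proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Global stability}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Fix $\eps=\eps_0$. We choose $\Lambda$, then account for the elapsed time, and then iterate over the rounds.

{\it Choice of $\Lambda$.} Let $k\ne m$, $u=|k-m|$ and $\xi=|\hat z_\tau-k|$. By the definition of $a$, $|s-u|\le|a-k|\le2\xi$. Also
\[
 \frac{A(s)}{A(u)}\le\max\Big(\frac{1+s}{1+u},\frac{1+u}{1+s}\Big)\le1+2\xi,
\]
and the same holds for the reciprocal. On the event $\xi\le c_0u/4$ we have $u/2\le s\le2u$. Hence on this event $|k-a|\le c_0s$ and $\frac12A(u)\le A(s)\le2A(u)$.

On the complement $\xi>c_0/4$, so $A(s)+A(u)\le C\xi A(u)$. For $x\ge c_0u/4$, \eqref{eq:accuracy} gives $\PP_k[\xi\ge x]\le2e^{-c\Lambda x}$. Thus $\E_k[\xi;\xi>c_0u/4]\le C/\Lambda$. It follows that $\E_k[A(s)]\le CA(u)$ and
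\[
 \E_k[g_a(k)]\le f(k)-(\tfrac12c_1\eps^2-C/\Lambda)A(u).
\]
Note that $1\le g_a\le C_2:=3+4C_1$. Fix an absolute constant $\Lambda$ so large that $4C_2e^{-\Lambda/2}\le\frac12$ and
\begin{equation}
\label{eq:meandrift}
 \E_k[g_a(k)]\le f(k)-\tfrac14c_1\eps^2A(u)\qquad\forall k\ne m.
\end{equation}
From here on, constants may depend on the fixed numbers $\eps$ and $\Lambda$.

{\it Elapsed time.} Let $d_a$ be the longest possible duration of the pulse for the estimate $a$. For a kick, $d_a\le C$ and $\eta\le1/(\eps s)$. Otherwise $d_a\le C(s/j)^{1/3}+9/(\eta s^2)$ by \eqref{eq:geom}. In both cases
\begin{equation}
 \eta d_a\le CA(s)\le C.
\end{equation}
Using \eqref{eq:time} and $2e^{x+y}\le e^{2x}+e^{2y}$, we get for $0<\lambda\le\frac14$ and $k\ne m$
\[
 \E_k[e^{\lambda\eta(\tau+d_a)}-1]\le C\lambda A(u).
\]
By \eqref{eq:meandrift} and $g_a\le C_2$, we can therefore fix an absolute constant $\lambda>0$ such that $e^{\lambda\eta d_a}\le2$ and
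\begin{equation}
\label{eq:level}
 \E_k[e^{\lambda\eta(\tau+d_a)}g_a(k);\tau<\infty]+\tfrac12\PP_k[\tau=\infty]\le f(k)
\end{equation}
for all $k\ne m$. This also holds for $k=m$, since by \eqref{eq:false} the left side is then at most $4C_2e^{-\Lambda/2}+\frac12\le1$.

{\it Iteration.} Let $T_0=0$, and let $T_n\le\infty$ be the end of the $n$th round. Condition on the state at the alarm, and apply Proposition \ref{pr:drift}, \eqref{eq:free} and \eqref{eq:level}. For every initial state this gives
\begin{multline*}
 \E[e^{\lambda\eta T_1}\Tr[\rho_{T_1}f];T_1<\infty]\\
 +\tfrac12\PP[T_1=\infty]\le\Tr[\rho_0f].
\end{multline*}
Let $T_*$ be the supremum of the finite $T_n$. Applying the inequality to each round, and using $1\le f\le3$, we obtain
\[
 \E[e^{\lambda\eta T_n};T_n<\infty]+\tfrac12\E[e^{\lambda\eta T_*};T_n=\infty]\le3.
\]
For fixed $j$, $T_n/n$ is bounded below by a positive number. Hence $\PP[T_n<\infty]\to0$, and $\E[e^{\lambda\eta T_*}]\le6$.

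It remains to relate $T_*$ to the fidelity. We claim that
\begin{equation}
\label{eq:dominate}
 1-F_t\le\PP[T_*>t\,|\,\mathcal{F}_t].
\end{equation}
During a pulse the right side equals one. During a test, the record from time $t$ until the next alarm has conditional law $\sum_k(\rho_t)_{kk}\PP_k$. Under every $\PP_k$ with $k\ne m$ an alarm is certain, whatever the present value of $Y$. This proves \eqref{eq:dominate}.

Markov's inequality now gives \eqref{eq:main} with $c=\lambda$. The right side of \eqref{eq:dominate} is a nonnegative supermartingale whose mean tends to zero. Since $F_t$ is continuous, $F_t\to1$ a.s.

{\it Stability.} If $q=0$, take an infinite threshold. Otherwise use the threshold $\Lambda_1=\log(2/q)$ in the first round only. Proposition \ref{pr:test} holds for any positive threshold, so in that round $\PP[\tau<\infty]\le2q$ and
\[
 \E[e^{\lambda\eta\tau};\tau<\infty]\le qe^{\Lambda_1/2}+2e^{-\Lambda_1/2}=2\sqrt{2q}.
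\]
The first pulse contributes a factor of at most $2$, and the later rounds a factor of at most $6$. Thus $\E[e^{\lambda\eta T_*};T_*>0]\le34\sqrt q$. Now \eqref{eq:stable} follows from \eqref{eq:dominate}, by Markov's inequality and the supermartingale maximal inequality. Almost sure convergence follows as before.
\end{IEEEproof}

\section{Limits on the speed of stabilization}
\label{sec:lower}

\subsection{Decay of the mean spin}

The mean spin vector has length $j$ in a coherent state and vanishes in $\psi_0$. The field only rotates this vector, and the undetected light can be represented by a random rotation. Only the detected light shortens it.

\begin{IEEEproof}[Proof of Theorem \ref{th:speed}]
We use the trace norm bound $\|\rho-\psi_m\psi_m^*\|_1\le2(1-\psi_m^*\rho\psi_m)^{1/2}$. For the second claim, \eqref{eq:filter} gives $\E\,\Tr[\rho_tJ_y]=je^{-t/2}$ for every controller, whereas $\psi_m^*J_y\psi_m=0$. Hence $je^{-t/2}\le2j(\E[1-F_t])^{1/2}$.

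For the first claim, adjoin under $\mathbb{Q}$ an independent Wiener process $W'$. Let $K_0={\rm Id}$ and
\begin{multline*}
 dK_t=(-iB(t)J_y-\tfrac12J_z^2)K_t\,dt\\
 +J_zK_t\,(\sqrt\eta\,dY_t-i\sqrt{1-\eta}\,dW_t').
\end{multline*}
The positive matrix $\rho_t'=K_t\rho_0K_t^*$ satisfies \eqref{eq:linear} with the additional term $-i\sqrt{1-\eta}\,[J_z,\rho_t']\,dW_t'$. Its average over $W'$ is therefore $\tilde\rho_t$. The vector $v_t=(\Tr[\rho_t'J_\alpha])_{\alpha=x,y,z}$ obeys
\[
 dv=(BL_y-\tfrac12\Pi)v\,dt+\sqrt{1-\eta}\,L_zv\,dW'+(\cdots)\,dY.
\]
Here $L_y,L_z$ are the antisymmetric generators of rotations of $\mathbb{R}^3$, and $\Pi=L_z^TL_z$ projects onto the $xy$-plane. Define $n_t$ by $n_0=v_0/j$ and
\[
 dn=(BL_y+(\eta-\tfrac12)\Pi)n\,dt+\sqrt{1-\eta}\,L_zn\,dW'.
\]
By It\^o's rule $d|n|^2=\eta|\Pi n|^2dt$, so $|n_t|\le e^{\eta t/2}$. The drift of $n\cdot v$ is $(\eta-\frac12-\frac12+1-\eta)\,n\cdot\Pi v=0$. All the equations are linear with bounded coefficients, so $n\cdot v$ is a martingale. Thus $j\le e^{\eta t/2}\,\E_{\mathbb{Q}}|v_t|$.

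On the other hand, the trace norm bound with $m=0$ gives
\[
 |v_t|\le2j\,(\Tr\rho_t')^{1/2}(\Tr\rho_t'-\psi_0^*\rho_t'\psi_0)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E_{\mathbb{Q}}|v_t|\le2j(\E[1-F_t])^{1/2}$. The claim follows.
\end{IEEEproof}

\subsection{Slow feedback}

Once the azimuth of the spin has been randomized, one rotation is unlikely to reduce the distance to the equator by a large factor. To make this precise, let $j\ge1$ be an integer and define
\[
 D(k)=\min(1+|k|,\,j^{2/5}),\qquad\Phi(k)=D(k)^{-1/5}.
\]

\begin{proposition}
\label{pr:anti}
For every rotation $U$ and every level $k$, $(U^*\Phi U)_{kk}\le C\Phi(k)$.
\end{proposition}

\begin{IEEEproof}
Let $\vartheta$ be the angle through which $U$ moves the $z$-axis, and put $S=j|\sin\vartheta|$. The probabilities $P(l|k)=|\psi_l^*U\psi_k|^2$ are the squared Wigner functions $d^j_{lk}(\vartheta)^2$, which are symmetric in $k,l$. The law $P(\cdot|k)$ has mean $k\cos\vartheta$ and variance $\frac12R_k\sin^2\vartheta\le S^2$. Its characteristic function at $\xi$ is a diagonal entry of the rotation $U^*e^{i\xi J_z}U$. It therefore has modulus $|y(\chi)|$, where
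\[
 y=d^j_{kk},\qquad\sin(\chi/2)=|\sin\vartheta\,\sin(\xi/2)|.
\]

Suppose first that $|k|\le j/2$. We bound $y$ by the classical method of Sonin \cite{szego}. The differential equation of the Wigner functions \cite[Ch.~4]{vmk} states that $w=\sqrt{\sin\chi}\,y$ satisfies $w''+Qw=0$, with
\[
 Q=(j+\tfrac12)^2-\frac{k^2}{\cos^2(\chi/2)}+\frac1{4\sin^2\chi}.
\]
On $(0,1]$ the function $Q$ is decreasing and at least $j^2/2$. So $Qw^2+(w')^2$, whose derivative is $Q'w^2$, is nonincreasing. At $\chi=1/j$ it is $O(j)$, because $|y|\le1$ and $|y'|\le j$. It follows that $|y(\chi)|\le C(j\chi)^{-1/2}$ on $[1/j,1]$, and trivially also on $(0,1/j]$. The characteristic function is thus $O((S|\xi|)^{-1/2})$ for $|\xi|\le1$.

Esseen's inequality \cite{esseen} bounds the probability of an interval of length $2u$ by $Cu$ times the integral of the modulus of the characteristic function over $[-1/u,1/u]$. Let $u\ge1$, and let $I$ be an interval of length at most $2u$ at distance $x$ from $k\cos\vartheta$. Together with Chebyshev's inequality we obtain
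\begin{equation}
\label{eq:conc}
 P(I|k)\le C\min\big((u/S)^{1/2},S^2/x^2\big)\le C(u/x)^{2/5}.
\end{equation}
Take $I=[-u,u]$ with $u\le|k|/4$. If $|\cos\vartheta|\ge\frac12$, then $x\ge|k|/4$. Otherwise $S\ge|k|$, and we use the first term in the minimum. In both cases
\[
 P([-u,u]\,|\,k)\le C\big(u/(1+|k|)\big)^{2/5}.
\]
This bound is trivial for the remaining $u\ge1$.

Now suppose that $|k|>j/2$. For $|l|\le j/4$, apply \eqref{eq:conc} to the law $P(\cdot|l)$ and the interval $\{k\}$. By symmetry $P(l|k)\le Cj^{-2/5}$. Therefore $P([-u,u]\,|\,k)\le\min(1,Cuj^{-2/5})$ for all $u\ge1$.

We have shown, for every $k$, that $D(l)\le u$ has probability at most $C(u/D(k))^{2/5}$ under $P(\cdot|k)$. This holds for all $u>0$, since $1\le D\le j^{2/5}$. Hence
\[
 \sum_l\Phi(l)P(l|k)\le\int_0^\infty\min\Big(1,\frac{C\Phi(k)^2}{x^2}\Big)dx\le C\Phi(k),
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:slow}]
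As $U^*\Phi U\ge0$, Proposition \ref{pr:anti} gives $|(U^*\Phi U)_{kl}|\le C\sqrt{\Phi(k)\Phi(l)}$ for every $U$. Suppose a cycle takes $\rho$ to $\rho'$. By \eqref{eq:free},
\begin{align*}
 \E\,\Tr[\rho'\Phi]&\le C\sum_{k,l}e^{-(k-l)^2t_d/2}\sqrt{\rho_{kk}\Phi(k)\,\rho_{ll}\Phi(l)}\\
 &\le C\big(1+\sqrt{2\pi/t_d}\,\big)\Tr[\rho\Phi].
\end{align*}
For a projective measurement only the terms $k=l$ are present. Initially $\Tr[\rho_0\Phi]\le C\Phi(j)=Cj^{-2/25}$, and observation alone does not change $\E\,\Tr[\rho\Phi]$. Finally, $\psi_0\psi_0^*\le\Phi$.
\end{IEEEproof}

Since $\Phi$ attains its minimum at $k=j$, the proof also allows resets to $\psi_j$ before any rotation. The $O(\log j)$ steps of the protocol in \cite{yu} are therefore optimal in its class.

\section{Conclusion}

We have shown that, in the model \eqref{eq:filter}, choosing the outcome of a continuous spin measurement takes a time of order $(\eta M)^{-1}$ for any number of atoms. This is the time scale of uncontrolled state reduction. One bounded field suffices, and the controller stores a fixed number of variables. For the central Dicke state this time is optimal up to a constant factor, and it cannot be attained by instantaneous rotations separated by a fixed dwell time.

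The results have clear limitations. We have not estimated the constant $c$, and the proof would give a value far too small for practical use. For targets other than $m=0$, the dependence on $\eta$ in our upper and lower bounds does not match. The controller is dynamic and randomized, and we do not know whether a smooth static function of $\rho_t$ can achieve \eqref{eq:main}. Finally, we assume that $j$, $M$ and $\eta$ are known, that the field can be switched without delay, and that there is no spontaneous emission. The scalings under these imperfections remain to be determined.

\end{document}
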